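# A POLYNOMIAL-TIME SANDWICH THEOREM FOR INTEGRALS AND VOLUMES WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a positive measurable function on a cube, not necessarily log-concave or even continuous. At each point an oracle reports the value of $\ln F$ and a slope, for instance the gradient. The lower envelope of the resulting log-affine functions is a log-concave function $F_\flat\le F$. We compute a number $V$ with $(1-\epsilon)\int F_\flat\le V\le\int F$, and we sample from a density that is at most $F/V$. The algorithm is randomized and uses real arithmetic. Its time is polynomial in the dimension, $1/\epsilon$, the side of the cube, and bounds on the reported values and slopes. Thus failure of log-concavity affects only the accuracy, and does so through an average. As an application, let $S$ be any measurable set containing a convex body $K$, and let an oracle test membership in $S$ and separate the points outside $S$ from $K$. We compute a number between $(1-\epsilon)\mathrm{Vol}(K)$ and $\mathrm{Vol}(S)$, in time polynomial in the dimension, $1/\epsilon$ and the ratio of an outer radius of $S$ to an inner radius of $K$. The algorithm is a multilevel recursion, and its analysis needs no isoperimetric inequality.

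## 1 Introduction

Let $F=e^f$ be a measurable function on the cube $A=[0,d]^n$, with $|f|\le b$. At $x\in A$ an oracle returns $f(x)$ and a vector $s(x)$ of Euclidean length at most $\alpha$. The natural choice is $s=\nabla f$, but any fixed measurable rule is allowed. Put

$$f_\flat(y)=\inf_{x\in A}\big\{f(x)+\langle s(x),y-x\rangle\big\},\qquad F_\flat=e^{f_\flat}.$$

Then $f_\flat$ is concave and $\alpha$-Lipschitz, and $F_\flat\le F$ on $A$. Equality holds if $f$ is concave and $s$ is a supergradient. We study three problems.

1. **Sampling.** Draw a point from a density that is at most $F/V$, with $V$ as large as possible. The value $V=\int_AF$ means exact sampling according to $F$.
2. **Integration.** Find a number between $\int_AF_\flat$ and $\int_AF$.
3. **Volume.** A separation procedure for a convex body $K$ accepts a larger set $S$, of any shape. Find a number between the volumes of $K$ and $S$.

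Applegate and Kannan (1991) sample and integrate functions with Lipschitz $f$ that satisfy

$$f(\lambda x+(1-\lambda)y)\ge\lambda f(x)+(1-\lambda)f(y)-\beta\qquad(x,y\in A,\ 0\le\lambda\le1).\tag{1}$$

Their running time contains the factor $e^{2\beta}$. For convex bodies and log-concave functions, the method of Dyer, Frieze and Kannan (1991) has since become far faster; see Lovász and Vempala (2006), Cousins and Vempala (2018), and Kook and Vempala (2026). Outside that class, its guarantees still depend on the absence of bottlenecks. The bound of Belloni, Liang, Narayanan and Rakhlin (2015) is exponential in $\beta$. That of Chandrasekaran, Dadush and Vempala (2010) for a star-shaped body is polynomial in the ratio of its volume to the volume of its kernel. Vempala and Wibisono (2026) assume isoperimetry.

Optimization has no such difficulty. Given the procedure in problem 3, the ellipsoid method finds a point of $S$ that is essentially as good for a linear objective as every point of $K$, whatever $S$ may be (Grötschel, Lovász and Schrijver (1988)). Gradient methods tolerate inexact oracles in a similar way (Devolder, Glineur and Nesterov (2014)). We show that sampling and integration are just as tolerant.

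Throughout, $\epsilon,\epsilon'\in(0,1)$. An oracle call, a real arithmetic operation, an elementary function, and a uniform or Gaussian random number each take one step.

**Theorem 1** In time polynomial in $n,\alpha d,b,1/\epsilon$ and $\ln(1/\epsilon')$, a randomized algorithm produces a number $V$ and a sampler such that, with probability at least $1-\epsilon'$,

$$(1-\epsilon)\int_AF_\flat\ \le\ V\ \le\ \int_AF,$$

and the sampler returns, in expected polynomial time, a point of $A$ with density at most $F/V$.

The accuracy is therefore governed by the average defect $\bar\beta=\ln(\int_AF/\int_AF_\flat)$, which does not enter the running time. For example, suppose $f$ is differentiable, $s=\nabla f$, and (1) holds with $\lambda\beta$ in place of $\beta$. Letting $\lambda\to0$ shows that every tangent plane lies above $f-\beta$. So $\bar\beta\le\beta$, and we obtain the integral within a factor $e^\beta/(1-\epsilon)$ in time independent of $\beta$.

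**Theorem 2** Let $S$ be a measurable subset of the ball of radius $R$ about the origin. Let $K\subseteq S$ be a convex body that contains some ball of radius $r$. Suppose that at each $x$ an oracle either reports $x\in S$, or reports $x\notin S$ and returns a unit vector $\nu(x)$, measurable in $x$, with $\langle\nu(x),y-x\rangle\le0$ for all $y\in K$. In time polynomial in $n,R/r,1/\epsilon$ and $\ln(1/\epsilon')$, a randomized algorithm produces a number $V$ and a sampler such that, with probability at least $1-\epsilon'$,

$$(1-\epsilon)\mathrm{Vol}(K)\ \le\ V\ \le\ \mathrm{Vol}(S),$$

and the sampler returns, in expected polynomial time, a point of $S$ with density at most $1/V$.

The upper bound is the volume of $S$ itself. The set may be disconnected, and its convex hull may be exponentially larger. In particular, an adversary who makes the oracle accept an arbitrary extra set of volume $\eta\,\mathrm{Vol}(K)$ can inflate the answer by at most a factor $1+\eta$. We know of no earlier polynomial-time algorithm with the guarantee of either theorem.

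The results have three limitations. The polynomials have very high degree, so for exactly log-concave input the random walks are much faster. The dependence on $R/r$ is polynomial rather than logarithmic. Finally, we need slopes, whereas Applegate and Kannan need only values. The Appendix shows that with values and hypothesis (1) alone, even an approximation within a factor $e^{n/2}$ takes $e^{\Omega(\beta)}$ calls, for $1\le\beta\le n$.

The algorithm steers a Brownian path by a drift that does not look into the future. Such a path carries an exact importance weight for any $F$, and this gives the upper bounds. The task is to find a drift that does as well on $F$ as the best drift does on $F_\flat$.

Several ingredients are known. The control formula for a Gaussian integral comes from Föllmer (1985) and Boué and Dupuis (1998); see also Lehec (2013). Our averaging of affine minorants is a conditional gradient method on the dual problem, as in Bach (2015). Our allocation of samples is that of multilevel Monte Carlo (Giles (2008)) and of multilevel Picard iteration (E, Hutzenthaler, Jentzen and Kruse (2021)). That subgradient inequalities can replace mixing estimates was suggested by the analysis of the Langevin algorithm by Durmus, Majewski and Miasojedow (2019).

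The new step concerns the variance. Multilevel methods normally work because the iterates converge, so that their differences are cheap to estimate. With an arbitrary oracle our iterates need not converge. We show that a large difference between iterates raises a dual bound by enough to pay for the variance it causes.

## 2 The basic recursion

Until Section 5 we work with a standard Gaussian vector $Z$ in $\mathbf R^n$. Let $L,H\ge1$. At each $x\in\mathbf R^n$ the oracle returns a number $\psi(x)\in[0,H]$ and a vector $g(x)$ of length at most $L$, both measurable in $x$. We assume that some $L$-Lipschitz function $\phi$ satisfies

$$\phi(y)\ge\psi(x)+\langle g(x),y-x\rangle\qquad\text{for all }x,y.\tag{2}$$

In particular $\phi\ge\psi\ge0$. The algorithm never evaluates $\phi$. Write $I=\mathbf Ee^{-\phi(Z)}$.

**Theorem 3** For $\delta\in(0,1)$, a randomized algorithm with running time $n(2LH/\delta)^{O(1)}$ returns a point $Y$ and an integrable real number $c$, its *cost*, such that

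$$\mathbf E[e^{-c}\chi(Y)]=\mathbf E[e^{-\psi(Z)}\chi(Z)]\quad\text{for all measurable }\chi\ge0,\tag{3}$$

$$\mathbf Ec\le-\ln I+\delta.\tag{4}$$

Let $J$ be the least integer with $(16/17)^JL^2\le\delta/2$, and put $a_j=(17/16)^{j-J}$ for $0\le j\le J$. For each level $j$ and each index $k\ge0$ we define two randomized procedures. $\mathrm{Slope}_{j,k}(x)$ returns a vector, and $\mathrm{Draw}_{j,k}(x)$ returns a pair $(Y,c)$.

The *direct draw* at variance $a$ is $Y=x+\sqrt a\,Z$ with $c=\psi(Y)$. At level 0, for every $k$, $\mathrm{Draw}_{0,k}(x)$ is the direct draw at variance $a_0$, and $\mathrm{Slope}_{0,k}(x)=g(x+\sqrt{a_0}\,Z)$.

To define level $j+1$, fix $x$ and write $a=a_j$ and $h=a/16$, so that $a_{j+1}=a+h$. A *scenario* $\omega$ consists of a standard Brownian path $W$ on $[0,h]$ and independent *seeds* $R_t$, one for each dyadic multiple $t$ of $h$ in $[0,h]$. A seed is an infinite supply of random numbers. Its different uses below read disjoint, predetermined parts of it.

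Let $\mathcal F_t$ be generated by the path up to time $t$ and the seeds at times strictly before $t$. The *splice* $\omega\oplus_t\omega'$ takes these data from $\omega$, and takes the later Brownian increments and all other seeds from $\omega'$. If $\omega'$ is a scenario independent of $\mathcal F_t$, then given $\mathcal F_t$ the splice has the same law as $\omega$.

Put $G^0=0$. For $k=0,1,\dots$ define the following functions of $\omega$.

1. For each $i<k$, divide $[0,h]$ into $8^{k-i}$ equal intervals. For each interval $(t_0,t_1]$, read $8^{k-i}$ independent scenarios $\omega'$ from the seed $R_{t_0}$. For $t$ in this interval, let $q^{i,k}_t$ be the average of the vectors $\Delta^i(\omega\oplus_{t_0}\omega')$.
2. Put $p^k_t=\sum_{i<k}q^{i,k}_t$ and $X^k=x+W_h-\int_0^hp^k_t\,dt$.
3. Let $g^k=\mathrm{Slope}_{j,k}(X^k)$, using random numbers from $R_h$. Put $\Delta^k=(g^k-G^k)/2$ and $G^{k+1}=G^k+\Delta^k$.

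So $G^k$ is a running average of slopes, and $p^k_t$ estimates $\mathbf E[G^k\mid\mathcal F_t]$. Older differences $\Delta^i$ are cheaper to compute. They receive more samples and a finer time grid.

The procedures at level $j+1$ with index $N$ are as follows.

- $\mathrm{Slope}_{j+1,N}(x)$. For each $i<N$, average $\Delta^i$ over $8^{N-i}$ fresh scenarios. Return the sum of these averages.
- $\mathrm{Draw}_{j+1,N}(x)$. Choose $k<N$ with probability $w_k=2^{k-N}$. With the remaining probability $2^{-N}$, return the direct draw at variance $a+h$. If $k$ was chosen, compute $p^k$ and $X^k$ on a fresh scenario, and obtain $(Y,c')$ from $\mathrm{Draw}_{j,k}(X^k)$ with fresh random numbers. Return $Y$ and

$$c=c'+\frac12\int_0^h|p_t^k|^2dt-\int_0^h\langle p^k_t,dW_t\rangle .$$

These integrals are finite sums. By induction, all slopes and drifts are bounded for fixed $j$ and $k$, uniformly in $x$. So the costs are integrable, with bounded means.

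**Proposition 1** If $(Y,c)=\mathrm{Draw}_{j,k}(x)$ and $\chi\ge0$ is measurable, then

$$\mathbf E[e^{-c}\chi(Y)]=\mathbf E\big[(e^{-\psi}\chi)(x+\sqrt{a_j}\,Z)\big].$$

**Proof** This is clear for a direct draw. For the other draws we use induction on $j$. Condition on the seeds. The drift $p^k$ is constant on each of $8^k$ intervals, and its value there depends only on earlier Brownian increments. For a Brownian increment $\xi$ over time $\tau$ and a fixed vector $p$, the vector $\xi-\tau p$ weighted by $e^{\langle p,\xi\rangle-\tau|p|^2/2}$ has the law of $\xi$. Apply this to each interval, starting with the last. It follows that $X^k$ weighted by $e^{-(c-c')}$ has the law of $x+\sqrt h\,Z$. By induction, the inner draw adds an independent Gaussian of variance $a$ and the factor $e^{-\psi}$. ■

**Proposition 2** At every level, both procedures with index $N$ run in time $n2^{O(N+1)}$.

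**Proof** Count oracle calls, vector operations and look-ups in a scenario. Let $T_k$ be the largest count, over all levels, for computing $\Delta^0,\dots,\Delta^k$ on one scenario, and let $T_{-1}=0$. Step 1 evaluates $\Delta^i$ on $64^{k-i}$ scenarios. Step 3 makes one oracle call, or evaluates $\Delta^i$ of the level below on $8^{k-i}$ scenarios. Hence

$$T_k\le T_{k-1}+2\sum_{i<k}64^{k-i}T_i+O(64^k).$$

Since $\frac1{256}+\frac23<1$, induction gives $T_k=O(256^k)$. This bounds the count for Slope. Draw computes one drift and then calls itself once with a smaller index, so its count is also $2^{O(N+1)}$.

A look-up passes through at most $N$ splices, and paths are needed only at multiples of $h/8^N$. We generate and store a path on this grid when it is first used, and we do the same with the other random numbers. This multiplies the count by $2^{O(N+1)}$. ■

## 3 The basic recursion has nearly optimal cost

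For $a>0$ put

$$\phi_a(y)=-\ln\mathbf Ee^{-\phi(y+\sqrt a\,Z)}.$$

This function is nonnegative, smooth and $L$-Lipschitz, and $\phi_1(0)=-\ln I$. We will show that the mean cost of Draw and the mean of Slope describe an affine function lying essentially below $\phi_{a_j}$. The first lemma says that two affine minorants that disagree yield a minorant better than their average.

**Lemma 1** If $\ell,\ell'\le\phi_a$ are affine functions with slopes $G,G'$, then

$$\frac{\ell+\ell'}2+\frac a8|G-G'|^2\le\phi_a .$$

**Proof** The function $\exp(|y|^2/2a-\phi_a(y))$ is a positive mixture of exponentials of linear functions, so it is log-convex. Therefore, for all $y$ and $z$,

$$2\phi_a(y)+\frac{|z|^2}a\ \ge\ \phi_a(y+z)+\phi_a(y-z)\ \ge\ \ell(y)+\ell'(y)+\langle G-G',z\rangle .$$

Take $z=a(G-G')/2$. ■

Fix $x,a,h$ as in Section 2. For processes on $[0,h]$, write $(u,u')=\mathbf E\int_0^h\langle u_t,u'_t\rangle dt$, and let $\|u\|$ be the associated norm. For a bounded random vector $G$, let $\Pi G$ be the martingale $\mathbf E[G\mid\mathcal F_t]$. Then, for bounded adapted $u$,

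$$\|\Pi G\|^2\le h\,\mathbf E|G|^2,\qquad\mathbf E\Big\langle G,\int_0^hu_t\,dt\Big\rangle=(\Pi G,u).\tag{5}$$

Let $\ell$ be an affine function depending on the scenario, with bounded slope $G$ and with $\ell(x+W_h)$ integrable. Its *dual value* is

$$D(\ell)=\mathbf E\,\ell(x+W_h)-\tfrac12\|\Pi G\|^2.$$

Note that $D$ is concave in $\ell$.

**Lemma 2** If $\ell\le\phi_a$ in every scenario, then for all $y$,

$$\phi_{a+h}(y)\ge D(\ell)+\langle\mathbf EG,y-x\rangle .$$

**Proof** Let $Y_0=y$ and $dY_t=dW_t-u_t\,dt$, where $u_t=\nabla\phi_{a+h-t}(Y_t)$. This is the Föllmer process. Its drift is smooth and bounded, so there is a solution adapted to $W$. The heat equation gives $\partial_a\phi_a=\frac12\nabla\!\cdot\!\nabla\phi_a-\frac12|\nabla\phi_a|^2$, and Itô's formula then gives

$$\phi_{a+h}(y)=\mathbf E\phi_a(Y_h)+\tfrac12\|u\|^2 .$$

Replace $\phi_a$ by $\ell$ and use (5). The right side is at least

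$$\mathbf E\,\ell(x+W_h)+\langle\mathbf EG,y-x\rangle-(\Pi G,u)+\tfrac12\|u\|^2 .$$

The last two terms add up to at least $-\frac12\|\Pi G\|^2$. ■

Let $C_{j,k}(x)$ be the mean cost of $\mathrm{Draw}_{j,k}(x)$. Let $\mu_{j,k}(x)$ be the mean of $\mathrm{Slope}_{j,k}(x)$, and let $v_{j,k}(x)$ be its mean squared distance from $\mu_{j,k}(x)$. Put

$$e_{j,k}=a_0L^2+3^j(3/4)^kH .$$

**Lemma 3** For all $j,k,x,y$,

$$\phi_{a_j}(y)\ \ge\ C_{j,k}(x)+\langle\mu_{j,k}(x),y-x\rangle+\frac{a_j}4v_{j,k}(x)-e_{j,k}.\tag{6}$$

**Proof** We use induction on $j$. Gaussian concentration (Boucheron, Lugosi and Massart (2013), Theorem 5.5) states that $\ln\mathbf Ee^{\theta(Z)}\le\mathbf E\theta(Z)+\Lambda^2/2$ for every $\Lambda$-Lipschitz function $\theta$. Together with (2), applied at $x+\sqrt{a_0}Z$ and $y+\sqrt{a_0}Z$, it gives

$$\phi_{a_0}(y)\ge\mathbf E\phi(y+\sqrt{a_0}Z)-\tfrac12a_0L^2\ge C_{0,k}(x)+\langle\mu_{0,k}(x),y-x\rangle-\tfrac12a_0L^2 .$$

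Since $v_{0,k}\le L^2$, this proves (6) at level 0.

Assume (6) at level $j$ for all indices and points. We prove it at level $j+1$, for index $N$ and the point $x$.

A bar will denote conditional expectation given $\mathcal F_h$. The points $X^k$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the vectors $g^k$ are independent, with means $\bar g^k=\mu_{j,k}(X^k)$ and variances $v_{j,k}(X^k)$. Define

$$B_k=\mathbf E|\bar\Delta^k|^2,\qquad U_k=\mathbf E\,v_{j,k}(X^k),\qquad\Theta=\sum_{k<N}w_k\,\mathbf E|\Delta^k|^2 .$$

The mean cost of Draw, given that it chooses $k$, is $P_k=\mathbf EC_{j,k}(X^k)+\frac12\|p^k\|^2$. A direct draw costs at most $H$. Hence

$$C_{j+1,N}(x)\le\sum_{k<N}w_kP_k+2^{-N}H.\tag{7}$$

*Step 1: the dual bound.* By the induction hypothesis, the random affine function

$$m^k(y)=C_{j,k}(X^k)+\langle\bar g^k,y-X^k\rangle+\frac a4v_{j,k}(X^k)-e_{j,k}$$

lies below $\phi_a$. Set $\ell^0=0$ and

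$$\ell^{k+1}=\frac{\ell^k+m^k}2+\frac a2|\bar\Delta^k|^2 .$$

The slope of $\ell^k$ is $\bar G^k$, and $\bar g^k-\bar G^k=2\bar\Delta^k$. So by Lemma 1 every $\ell^k$ lies below $\phi_a$.

The drift $p^k$ is adapted, and $x+W_h-X^k=\int_0^hp^k_t\,dt$. Using (5) and completing the square,

$$D(m^k)=P_k+\frac a4U_k-e_{j,k}-\frac12\|\Pi\bar g^k-p^k\|^2 .$$

Since $\Pi\bar G^k=\Pi G^k$, (5) also gives

$$\tfrac12\|\Pi\bar g^k-p^k\|^2\le\|\Pi(\bar g^k-\bar G^k)\|^2+\|\Pi G^k-p^k\|^2\le4hB_k+\|\Pi G^k-p^k\|^2 .$$

By concavity, $D(\ell^{k+1})\ge\frac12D(\ell^k)+\frac12\big(D(m^k)+aB_k\big)$. We iterate this, starting from $D(\ell^0)=0$, and use $4h=a/4$:

$$D(\ell^N)\ge\sum_{k<N}w_k\Big(P_k-e_{j,k}+\frac a4U_k+\frac{3a}4B_k-\|\Pi G^k-p^k\|^2\Big).\tag{8}$$

*Step 2: the gain is at least $a\Theta/2$.* We have

$$\Delta^k-\bar\Delta^k=\tfrac12(g^k-\bar g^k)-\tfrac12\sum_{i<k}2^{i-k}(g^i-\bar g^i).$$

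By conditional independence,

$$\mathbf E|\Delta^k|^2=B_k+\tfrac14U_k+\tfrac14\sum_{i<k}4^{i-k}U_i .$$

Multiply by $w_k$ and sum, using $w_k4^{i-k}=w_i2^{i-k}$. This gives $\Theta\le\sum_kw_k(B_k+\frac12U_k)$. Therefore

$$\sum_{k<N}w_k\Big(\frac a4U_k+\frac{3a}4B_k\Big)\ge\frac a2\Theta.\tag{9}$$

*Step 3: the error in the drifts costs at most $a\Theta/4$.* Fix $i<k$. Write $M=\Pi\Delta^i$ and $Q=8^{k-i}$. On an interval $(t_0,t_1]$, the vector $q^{i,k}_t$ is an average of $Q$ copies of $\Delta^i$ that are independent given $\mathcal F_{t_0}$. So

$$\mathbf E|q_t^{i,k}-M_{t_0}|^2\le\mathbf E|\Delta^i|^2/Q .$$

On the same interval, $\mathbf E|M_t-M_{t_0}|^2\le\mathbf E|M_{t_1}|^2-\mathbf E|M_{t_0}|^2$. These differences telescope over the $Q$ intervals, each of which has length $h/Q$. Thus each of the two errors has squared norm at most $h\,\mathbf E|\Delta^i|^2/Q$, and

$$\|q^{i,k}-\Pi\Delta^i\|^2\le4h\,8^{i-k}\,\mathbf E|\Delta^i|^2 .$$

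Now $G^k=\sum_{i<k}\Delta^i$. The Cauchy–Schwarz inequality with weights $2^{i-k}$, whose sum is less than 1, gives

$$\|p^k-\Pi G^k\|^2\le4h\sum_{i<k}4^{i-k}\,\mathbf E|\Delta^i|^2 .$$

Summing as in Step 2,

$$\sum_{k<N}w_k\|p^k-\Pi G^k\|^2\le4h\Theta=\frac a4\Theta.\tag{10}$$

*Step 4: what is left pays for the variance of Slope.* By the definition of Slope, $\mu_{j+1,N}(x)=\mathbf EG^N=\mathbf E\bar G^N$, and

$$v_{j+1,N}(x)\le\sum_{i<N}8^{i-N}\mathbf E|\Delta^i|^2\le\Theta/4 .$$

Hence $\frac a4\Theta\ge\frac{a+h}4v_{j+1,N}(x)$. Also $\sum_{k<N}w_k(3/4)^k\le2(3/4)^N$, so

$$\sum_{k<N}w_ke_{j,k}+2^{-N}H\le a_0L^2+(2\cdot3^j+1)(3/4)^NH\le e_{j+1,N}.$$

Combining these facts with (7)–(10),

$$D(\ell^N)\ge C_{j+1,N}(x)+\frac{a+h}4v_{j+1,N}(x)-e_{j+1,N}.$$

Lemma 2, applied to $\ell^N$, now gives (6) at level $j+1$. ■

**Proof of Theorem 3** Let $N$ be the least integer with $3^J(3/4)^NH\le\delta/2$, and run $\mathrm{Draw}_{J,N}(0)$. Both $J$ and $N$ are $O(\ln(2LH/\delta))$, so Proposition 2 gives the running time. Proposition 1 gives (3). Lemma 3 with $x=y=0$ gives (4), since $e_{J,N}\le\delta$. ■

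**Remark** We never showed that $\Theta$ is small. It appears with a positive sign in (9), and this outweighs its two appearances as an error.

## 4 Sampling from the weights

We now turn weighted points into a number and a sampler. The value $\psi=H$ will mark points that must not be returned.

**Proposition 3** In the setting of Section 2, suppose that $\delta\le1/10$ and $e^{-H}\le\delta I$. In time polynomial in $n,L,H,1/\delta$ and $\ln(1/\epsilon')$, we can produce a number $V_*$ and a sampler such that the following holds with probability at least $1-\epsilon'$. We have $V_*\ge(1-7\delta)I$, and the sampler returns, in expected polynomial time, a point of $\{\psi<H\}$ whose density with respect to the law of $Z$ is at most $e^{-\psi}/V_*$.

**Proof** Let $(Y,c)$ be as in Theorem 3. Put $\tilde c=\min\{c,H\}$ and $V_0=\exp(-\mathbf E\tilde c)$. By (4), $V_0\ge e^{-\delta}I$.

By (3), $\mathbf Ee^{-c}\le1$, so $\Pr[c\le-t]\le e^{-t}$. Hence $\mathbf E\tilde c^{\,2}\le H^2+2$. By Chebyshev's inequality, the median of $O(\ln(2/\epsilon'))$ averages of $O(H^2/\delta^2)$ draws estimates $\mathbf E\tilde c$ within $\delta$, with probability at least $1-\epsilon'$. We assume that it does. This gives a number $\hat V$ within a factor $e^{\delta}$ of $V_0$.

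Put $T=2H+1$ and $M=2T\hat V$, so that $M\ge TV_0$. The sampler is:

1. Draw $(Y,c)$.
2. If $\psi(Y)<H$, return $Y$ with probability $\min\{1,e^{-c}/M\}$.
3. If nothing was returned, start again.

Let $q$ be the probability that one pass returns a point. By (3), the output has density at most $e^{-\psi}/(Mq)$ with respect to the law of $Z$. It remains to bound $Mq$ from below.

Write $e^{-\tilde c}=V_0e^u$. Then $\mathbf Eu=0$ and $u\le H-\tilde c$. Therefore

$$\min\{e^u,T\}\ge1+u-(u+1-T)_+\ge1+u-(-c-H)_+ .$$

The term $(-c-H)_+$ has mean at most $e^{-H}\le\delta$. So $\mathbf E\min\{e^{-\tilde c},M\}\ge(1-\delta)V_0$. Replacing $\tilde c$ by $c$ loses at most $e^{-H}$. By (3), discarding the points with $\psi(Y)=H$ loses at most $e^{-H}$ more. Thus

$$Mq\ge(1-\delta)V_0-2\delta I\ge(1-4\delta)V_0\ge(1-5\delta)\hat V .$$

Take $V_*=(1-5\delta)\hat V$. Then $V_*\ge(1-5\delta)e^{-2\delta}I\ge(1-7\delta)I$. Finally $q\ge1/(4T)$, so the expected number of passes is $O(H)$. ■

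## 5 Integration of $F$

We use a Gaussian that is nearly constant on the cube, and we treat the facets of the cube as extra cuts.

**Proof of Theorem 1** Translate so that $A$ is centered at the origin. Put

$$\delta=\frac\epsilon{10},\qquad\sigma=d\sqrt{n/\delta},\qquad\rho=(2\pi\sigma^2)^{-n/2},\qquad t=\frac\delta{2n(\alpha+1/d)},$$

$$H=2b+\alpha d\sqrt n+\frac n2\ln\frac{2\pi n}\delta+\ln\frac2\delta .$$

On $A$, the density of $\sigma Z$ lies between $(1-\delta)\rho$ and $\rho$.

Let $A'$ be the cube obtained by moving each facet of $A$ inward by $t$. Since $f_\flat$ is $\alpha$-Lipschitz, the integral of $F_\flat$ along an axis-parallel chord of $A$ through $y$ is at least

$$F_\flat(y)\int_0^de^{-\alpha u}du\ \ge\ \frac{F_\flat(y)}{\alpha+1/d}.$$

So each of the $2n$ removed slabs carries at most a fraction $t(\alpha+1/d)$ of $\int_AF_\flat$. Hence $\int_{A'}F_\flat\ge(1-\delta)\int_AF_\flat$.

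For $x\in A$, put $\Psi(x)=b-f(x)$ and $\Gamma(x)=-s(x)$. For $x\notin A$, put $\Psi(x)=H$ and $\Gamma(x)=(H/t)\nu$, where $\nu$ is the outer unit normal of the first facet that $x$ violates. Then $0\le\Psi\le H$ and $\{\Psi<H\}=A$. Let

$$\Phi(y)=\max\big\{b-f_\flat(y),\ (H/t)\,\mathrm{dist}(y,A')\big\}.$$

We claim that $\Phi(y)\ge\Psi(x)+\langle\Gamma(x),y-x\rangle$ for all $x,y$. For $x\in A$ this follows from the definition of $f_\flat$. For $x\notin A$ it follows from $\mathrm{dist}(y,A')\ge t+\langle\nu,y-x\rangle$.

So (2) holds for $\psi(z)=\Psi(\sigma z)$, $g(z)=\sigma\Gamma(\sigma z)$ and $\phi(z)=\Phi(\sigma z)$, with $L=\sigma\max\{\alpha,H/t\}$. Both $L$ and $H$ are polynomial in $n,\alpha d,b$ and $1/\epsilon$.

On $A'$ we have $\Phi=b-f_\flat$. Therefore

$$I\ge(1-\delta)^2\rho\,e^{-b}\int_AF_\flat .$$

Since $f_\flat\ge-b-\alpha d\sqrt n$ on $A$, our choice of $H$ gives $e^{-H}\le\delta I$.

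Apply Proposition 3, multiply the sampled point by $\sigma$, and put $V=e^bV_*/\rho$. Then $V\ge(1-9\delta)\int_AF_\flat$. The point lies in $A$, and its density is at most $\rho e^{-b}F/V_*=F/V$. This density integrates to 1, so $V\le\int_AF$. ■

## 6 Computing the volume

Applegate and Kannan replace a convex body by a function that decays exponentially outside it. Here such a function appears only in the analysis. The algorithm sees a function with two values.

**Proof of Theorem 2** Put

$$\delta=\frac\epsilon{10},\qquad\sigma=\frac R{\sqrt\delta},\qquad\rho=(2\pi\sigma^2)^{-n/2},\qquad t=\frac{\delta r}n,\qquad H=n\ln\frac{\sigma\sqrt{2\pi n}}r+\ln\frac2\delta .$$

On $S$, the density of $\sigma Z$ lies between $(1-\delta)\rho$ and $\rho$.

Shrink $K$ by the factor $1-\delta/n$ about the center of its ball of radius $r$, and call the result $K'$. Then $\mathrm{Vol}(K')\ge(1-\delta)\mathrm{Vol}(K)$. By convexity, $K$ contains the $t$-neighborhood of $K'$. Hence, for $x\notin S$ and all $y$,

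$$\mathrm{dist}(y,K')\ge t+\langle\nu(x),y-x\rangle .$$

On $S$ put $\Psi=0$ and $\Gamma=0$. Outside $S$ put $\Psi=H$ and $\Gamma=(H/t)\nu$. Let $\Phi=(H/t)\,\mathrm{dist}(\cdot,K')$. After scaling by $\sigma$ as in Section 5, (2) holds with $L=\sigma H/t$. Both $L$ and $H$ are polynomial in $n,R/r$ and $1/\epsilon$.

Since $\Phi=0$ on $K'$, we have $I\ge(1-\delta)^2\rho\,\mathrm{Vol}(K)$. As $\mathrm{Vol}(K)\ge(r/\sqrt n)^n$, this gives $e^{-H}\le\delta I$.

Apply Proposition 3, multiply the sampled point by $\sigma$, and put $V=V_*/\rho$. Then $V\ge(1-9\delta)\mathrm{Vol}(K)$. The point lies in $S$ and has density at most $1/V$, so $V\le\mathrm{Vol}(S)$. ■

**Corollary** In the setting of Theorem 2, suppose $\mathrm{Vol}(S\setminus K)\le\eta\,\mathrm{Vol}(K)$. Then with probability at least $1-\epsilon'$, the ratio $V/\mathrm{Vol}(K)$ lies in $[1-\epsilon,1+\eta]$, and the law of the sampled point is within total variation distance $(\epsilon+\eta)/(1-\epsilon)$ of the uniform law on $K$. The algorithm does not need to know $\eta$.

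**Proof** The first claim is immediate. The distance is the integral of the positive part of the difference between the two densities. This is at most $\mathrm{Vol}(S\setminus K)/V+\max\{0,\mathrm{Vol}(K)/V-1\}$. ■

## Appendix

We show that values and hypothesis (1) do not suffice for even a crude estimate in polynomial time, once $\beta$ is much larger than $\ln n$. Hiding a convex function inside a cone is the idea that Risteski and Li (2016) used for optimization.

**Proposition 4** Let $n\ge2$, $1\le\beta\le n$ and $A=[-12n,12n]^n$. Consider the functions $F=e^f$ for which $f$ is $O(n^{3/2})$-Lipschitz on $A$ and satisfies (1). Suppose a randomized algorithm uses only values of $F$ and, for every such $F$, estimates $\int_AF$ within a factor $e^{n/2}$ with probability at least $2/3$. Then it makes at least $e^{\beta/16}/3$ calls in the worst case.

**Proof** Put $\kappa=\sqrt{2\beta}$, $\theta=\sqrt{\beta/8n}$ and $f_0(x)=-|x|^2/2$. For a unit vector $u$, let

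$$C_u=\{x:\langle u,x\rangle\le\theta|x|\},\qquad q_u(x)=f_0(x)+\tfrac12\mathrm{dist}(x+\kappa u,C_u)^2-\beta,\qquad f_u=\max\{f_0,q_u\}.$$

The function $q_u+\beta$ is the infimum of the affine functions $|z|^2/2-\langle z,x\rangle$ over $z\in C_u-\kappa u$, so $q_u$ is concave. Since $q_u\le f_u\le q_u+\beta$, the function $f_u$ satisfies (1). Both $f_0$ and $f_u$ are $O(n^{3/2})$-Lipschitz on $A$. For $x\in C_u$ the distance above is at most $\kappa$, so $f_u=f_0$ on $C_u$.

Let $\tau=\kappa/\theta^2-\kappa$. Then $0\le\tau\le12n$, so $\tau u\in A$. The distance from $(\tau+\kappa)u$ to $C_u$ is $(\tau+\kappa)\sqrt{1-\theta^2}$. Hence

$$q_u(\tau u)=\frac{\kappa^2}{2\theta^2}-\kappa^2=8n-2\beta\ge6n .$$

For $y\in A$, concavity and $q_u\ge f_0-\beta$ give

$$q_u\Big(\frac{\tau u+y}2\Big)\ge3n+\frac{f_0(y)-\beta}2\ge\frac52n+f_0(y).$$

Integrating over $y$,

$$\int_Ae^{f_u}\ge2^{-n}e^{5n/2}\int_Ae^{f_0}>e^n\int_Ae^{f_0}.$$

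So no answer is correct for both $f_0$ and $f_u$.

Choose $u$ uniformly on the sphere. A fixed point lies outside $C_u$ with probability at most $e^{-n\theta^2/2}=e^{-\beta/16}$ (Ball (1997), Lemma 2.2). An algorithm that makes at most $Q$ calls therefore runs identically on $f_0$ and $f_u$, except with probability $Qe^{-\beta/16}$. It is correct on each with probability at least $2/3$, so $Qe^{-\beta/16}\ge1/3$. ■
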